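# A Short Convergence Analysis of Two Inertial Extragradient Methods for Pseudomonotone Variational Inequalities and ρ-Demicontractive Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Khunpanuk, Panyanak and Pakkaranang introduced two inertial extragradient methods with non-monotone step sizes. The methods seek a common solution of a variational inequality and a fixed point problem in a real Hilbert space. The operator is pseudomonotone, Lipschitz and sequentially weakly continuous, the mapping $T$ is $\rho$-demicontractive with $I-T$ demiclosed at zero, and a common solution is assumed to exist. We give one short, self-contained proof that both methods converge strongly to the common solution of least norm. It needs no preliminary bound on the iterates and no lemma of Maingé or Saejung–Yotkaew type. The relaxation parameters $\alpha_k\in(0,1-\rho)$ and anchoring parameters $\beta_k$ must satisfy $\beta_k=o(\alpha_k(1-\rho-\alpha_k))$, which is weaker than what the original proof needs. An example shows that this condition cannot be omitted and that $o$ cannot be replaced by $O$.

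**Keywords:** variational inequality; demicontractive mapping; subgradient extragradient method; Tseng's method; minimum-norm solution

**MSC:** 47H05; 47H09; 47J20; 47J25; 65K15

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F,T:H\to H$. We consider two problems. The first is the variational inequality

$$\text{find } p\in C \text{ such that } \langle Fp,x-p\rangle\ge 0\quad\text{for all } x\in C,$$

with solution set $VI(C,F)$. The second is the fixed point problem $Tp=p$, with solution set $\operatorname{Fix}(T)$. We put $\Omega=VI(C,F)\cap\operatorname{Fix}(T)$.

Korpelevich's extragradient method [1] for the first problem projects onto $C$ twice per iteration. Two variants compute $y=P_C(t-\lambda Ft)$ from the current point $t$ and avoid the second projection onto $C$. Censor, Gibali and Reich [2] continue with

$$z=P_D(t-\lambda Fy),\qquad D=\{x:\langle t-\lambda Ft-y,x-y\rangle\le0\},$$

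and Tseng [3] continues with

$$z=y+\lambda(Ft-Fy).$$

Convergence in norm is usually obtained by pulling the iterates toward an anchor, as in Halpern's iteration [4]. Kraikaew and Saejung [5] did this for the common solution problem with monotone $F$ and quasi-nonexpansive $T$. Tan, Fan and Qin [6] treated inertial methods with demicontractive $T$. Khunpanuk, Panyanak and Pakkaranang [7] considered pseudomonotone $F$ and placed the anchoring inside the inertial step. Their Theorems 1 and 2 assert that the two resulting methods converge strongly to $P_\Omega(0)$.

Proofs in this area follow a common plan. One bounds the iterates, derives a recursion containing an inner product, and shows that the residuals vanish along a specially chosen subsequence. The choice is made with Maingé's lemma [8], followed by Xu's lemma [9], as in [6], or with the lemma of Saejung and Yotkaew [10], as in [7]. Jaipranop and Saejung [11] organize such arguments into a general theory of Halpern-type sequences. For pseudomonotone $F$, weak cluster points are identified by a further perturbation argument [12,13]. This suggests the following question.

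*Can the convergence of both methods be read off from a single inequality, without these preparations?*

We show that it can, under conditions (S1)–(S4) below. With $p=P_\Omega(0)$ and an explicit sequence $e_k\to0$, both methods satisfy

$$\|u_{k+1}-p\|^2\le(1-\beta_k)\|u_k-p\|^2+\beta_k\big(\|e_k-p\|^2-\Phi_k\big)$$

for large $k$. Here $\Phi_k$ is a squared norm plus the squared residuals, weighted by penalty factors that tend to infinity. Along any subsequence on which $\Phi_k$ is bounded, the relevant points are bounded and their residuals vanish. Minimality of $\|p\|$ then gives $\liminf\Phi_k\ge\|p\|^2$, and convergence follows.

The ingredients have precedents.

- Moving the residual, divided by $\beta_k$, inside the recursion is a device from work on split fixed point problems, for instance [14].
- A difference of squared distances replaces the inner product in Saejung's treatment of Halpern's iteration in CAT(0) spaces [15].
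- Our common estimate for the two methods is the relative-error argument of Solodov and Svaiter [16].
- The step size rule and the treatment of weak cluster points are related to those of Liu and Yang [17].

Our contribution is the short proof obtained by combining these ideas, together with condition (S4) and the example showing its sharpness. The descriptions of [11,14–17,19] are from memory, and no proof below depends on a cited paper.

Section 2 fixes the assumptions, and Section 3 states the algorithms and proves the theorem. Section 4 gives the example, and Section 5 compares the proof with earlier ones.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Bounded sequences in $H$ have weakly convergent subsequences, closed convex sets are weakly closed, and the norm is weakly lower semicontinuous. Expanding squares gives

$$\|(1-b)x+by\|^2=(1-b)\|x\|^2+b\|y\|^2-b(1-b)\|x-y\|^2, \tag{1}$$

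$$\|t-p\|^2-\|z-p\|^2=\|t-y\|^2-\|z-y\|^2+2\langle t-z,y-p\rangle. \tag{2}$$

The metric projection onto a nonempty closed convex set $D$ satisfies

$$\langle x-P_Dx,\;w-P_Dx\rangle\le0\qquad(w\in D). \tag{3}$$

If $D=\{w:\langle v,w-y\rangle\le0\}$, then $P_Dx=x-sv$ for some $s\ge0$.

**Definition 1.**

1. $F$ is *pseudomonotone on $C$* if, for $x,y\in C$, the inequality $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$.
2. $F$ is *sequentially weakly continuous on $C$* if $x_k\in C$ and $x_k\rightharpoonup x$ imply $Fx_k\rightharpoonup Fx$.
3. $T$ is *$\rho$-demicontractive*, where $0\le\rho<1$, if $\|Tx-p\|^2\le\|x-p\|^2+\rho\|x-Tx\|^2$ for all $x\in H$ and $p\in\operatorname{Fix}(T)$.
4. $I-T$ is *demiclosed at zero* if $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$ imply $Tx=x$.

The following conditions are assumed throughout Sections 2 and 3.

**(S1)** $\Omega\ne\emptyset$.

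**(S2)** $F$ is $L$-Lipschitz on $H$, and is pseudomonotone and sequentially weakly continuous on $C$.

**(S3)** $T$ is $\rho$-demicontractive and $I-T$ is demiclosed at zero.

These are the hypotheses of [7], except that pseudomonotonicity and weak continuity are required only on $C$. The next standard fact shows that $P_\Omega(0)$ exists.

**Lemma 1.** *The set $\Omega$ is closed and convex.*

**Proof.** We have

$$VI(C,F)=\{q\in C:\langle Fw,w-q\rangle\ge0\ \text{ for all } w\in C\},$$

$$\operatorname{Fix}(T)=\{q\in H:2\langle x-Tx,x-q\rangle\ge(1-\rho)\|x-Tx\|^2\ \text{ for all } x\in H\}.$$

The inclusions $\subset$ restate pseudomonotonicity and demicontractivity. For the first reverse inclusion, take $w=q+s(x-q)$ with $x\in C$, divide by $s$ and let $s\downarrow0$. For the second, take $x=q$. Both right-hand sides are closed and convex. ∎

## 3. Main Results

The two methods of [7] differ only in Steps 3 and 5, so we display them together.

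> **Algorithms 1 and 2** (inertial subgradient extragradient method and inertial Tseng method).
>
> **Step 0.** Choose $u_0,u_1\in H$, $\theta,\mu\in(0,1)$ and $\lambda_1>0$. Choose sequences $\alpha_k$, $\kappa_k\ge0$, $\beta_k\in(0,1)$ and $\epsilon_k>0$ with
> $$\sum\kappa_k<\infty,\qquad\beta_k\to0,\qquad\sum\beta_k=\infty,\qquad\epsilon_k/\beta_k\to0.$$
>
> **Step 1.** Choose $\theta_k\in[0,\theta/2]$ with $\theta_k\|u_k-u_{k-1}\|\le\epsilon_k$, and set
> $$t_k=(1-\beta_k)\big(u_k+\theta_k(u_k-u_{k-1})\big).$$
>
> **Step 2.** Set $y_k=P_C(t_k-\lambda_kFt_k)$.
>
> **Step 3.** With $H_k=\{x:\langle t_k-\lambda_kFt_k-y_k,x-y_k\rangle\le0\}$, set
> $$z_k=\begin{cases}P_{H_k}(t_k-\lambda_kFy_k)&\text{in Algorithm 1},\\ y_k+\lambda_k(Ft_k-Fy_k)&\text{in Algorithm 2}.\end{cases}$$
>
> **Step 4.** Set $u_{k+1}=(1-\alpha_k)z_k+\alpha_kTz_k$.
>
> **Step 5.** Set $\lambda_{k+1}=\min\{\lambda_k+\kappa_k,\ \ell_k\}$, where
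> $$\ell_k=\begin{cases}\dfrac{\mu(\|t_k-y_k\|^2+\|z_k-y_k\|^2)}{2\langle Ft_k-Fy_k,z_k-y_k\rangle}&\text{in Algorithm 1},\\[3mm] \dfrac{\mu\|t_k-y_k\|}{\|Ft_k-Fy_k\|}&\text{in Algorithm 2},\end{cases}$$
> and $\ell_k=+\infty$ if the denominator is not positive. Return to Step 1 with $k+1$ in place of $k$.

In [7] the algorithms stop when $t_k=y_k$, which certifies only that $t_k\in VI(C,F)$. We let them continue, so every infinite run of the original algorithms is covered.

The parameters $\alpha_k$ need a hypothesis. We assume:

**(S4)** $0<\alpha_k<1-\rho$ and $\beta_k/c_k\to0$, where $c_k=\alpha_k(1-\rho-\alpha_k)$.

**Remark 1.** The theorems of [7] state no condition on $\alpha_k$. Their proofs mention $\alpha_k\in(a,1-\rho)$, and the passage from (47) to (48) there uses $\liminf c_k>0$. The range $(a,1-\rho)$ alone is not sufficient, as Example 1 shows. Condition (S4) follows from $\alpha_k\in(0,1-\rho)$ and $\liminf c_k>0$. In particular, it holds whenever $0<a\le\alpha_k\le b<1-\rho$, as in all the experiments of [7].

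Put $v_k=t_k-\lambda_kFt_k-y_k$ and $d_k=\lambda_k(Ft_k-Fy_k)$. By these definitions and (3),

$$t_k-\lambda_kFy_k=y_k+v_k+d_k,\qquad\langle v_k,x-y_k\rangle\le0\quad(x\in C). \tag{4}$$

**Lemma 2.** *The sequence $\lambda_k$ has a finite positive limit.*

**Proof.** The Lipschitz and Cauchy–Schwarz inequalities give $\ell_k\ge\mu/L$, so $\lambda_k\ge\min\{\lambda_1,\mu/L\}$. The positive sequence $\lambda_k+\sum_{j\ge k}\kappa_j$ is nonincreasing, and its second term tends to zero. ∎

Fix $\sigma\in(\mu,1)$.

**Lemma 3.** *In either algorithm, for all large $k$ and all $p\in VI(C,F)$,*

$$\|z_k-y_k\|^2\le\sigma\|t_k-y_k\|^2, \tag{5}$$

$$\|z_k-p\|^2\le\|t_k-p\|^2-(1-\sigma)\|t_k-y_k\|^2. \tag{6}$$

**Proof.** By Lemma 2, $\mu\lambda_k\le\sigma\lambda_{k+1}\le\sigma\ell_k$ for large $k$. Fix such a $k$ and drop the index.

In Algorithm 2 this gives $\|z-y\|=\|d\|\le\sigma\|t-y\|$, and (5) follows. In Algorithm 1 we have $z=P_{H_k}(y+v+d)$. Using (3) with $y\in H_k$, then $z\in H_k$, and then $\mu\lambda\le\sigma\ell$, we get

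$$\|z-y\|^2\le\langle v+d,z-y\rangle\le\langle d,z-y\rangle\le\tfrac\sigma2\big(\|t-y\|^2+\|z-y\|^2\big).$$

This implies (5), since $2-\sigma>1$.

In both algorithms, $z=t-\lambda Fy-sv$ for some $s\ge0$. In Algorithm 1 this is the formula for $P_{H_k}$, and in Algorithm 2 it holds with $s=1$ by (4). Pseudomonotonicity and (4) therefore give

$$\langle t-z,y-p\rangle=\lambda\langle Fy,y-p\rangle+s\langle v,y-p\rangle\ge0.$$

Now (6) follows from (2) and (5). ∎

**Lemma 4.** *If $t_k\rightharpoonup q$ and $t_k-y_k\to0$ along a subsequence, then $q\in VI(C,F)$.*

**Proof.** All limits are taken along the subsequence. We have $y_k\rightharpoonup q$, so $q\in C$. Also $d_k\to0$, because $F$ is Lipschitz. For $x\in C$, (4) and Lemma 2 give

$$\langle Fy_k,x-y_k\rangle\ge\lambda_k^{-1}\langle t_k-y_k-d_k,\;x-y_k\rangle\to0. \tag{7}$$

Suppose that $\langle Fq,x-q\rangle<0$. By continuity of $F$, some $w=q+s(x-q)$ with $0<s<1$ satisfies $\langle Fw,q-w\rangle>0$. For large $k$ we then have $\langle Fw,y_k-w\rangle>0$, and hence $\langle Fy_k,y_k-w\rangle\ge0$ by pseudomonotonicity. Since $Fy_k\rightharpoonup Fq$,

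$$\langle Fy_k,x-y_k\rangle\le\langle Fy_k,x-w\rangle\to(1-s)\langle Fq,x-q\rangle<0.$$

This contradicts (7). ∎

**Theorem 1.** *Under (S1)–(S4), the sequence $u_k$ generated by Algorithm 1 or Algorithm 2 converges strongly to $p=P_\Omega(0)$.*

**Proof.** Put $e_k=(1-\beta_k)\theta_k(u_k-u_{k-1})/\beta_k$. Step 1 gives

$$t_k=(1-\beta_k)u_k+\beta_ke_k,\qquad\|e_k\|\le\epsilon_k/\beta_k\to0.$$

Define

$$\Phi_k=\|t_k-e_k\|^2+\frac{1-\sigma}{\beta_k}\|t_k-y_k\|^2+\frac{c_k}{\beta_k}\|z_k-Tz_k\|^2.$$

**Claim 1:** *For all large $k$,*

$$\|u_{k+1}-p\|^2\le(1-\beta_k)\|u_k-p\|^2+\beta_k\big(\|e_k-p\|^2-\Phi_k\big). \tag{8}$$

Apply (1) to the convex combinations $u_{k+1}$ and $t_k$. Using demicontractivity for the first and $t_k-e_k=(1-\beta_k)(u_k-e_k)$ for the second, we obtain

$$\|u_{k+1}-p\|^2\le\|z_k-p\|^2-c_k\|z_k-Tz_k\|^2,$$

$$\|t_k-p\|^2\le(1-\beta_k)\|u_k-p\|^2+\beta_k\|e_k-p\|^2-\beta_k\|t_k-e_k\|^2.$$

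The sum of these two inequalities and (6) is (8).

**Claim 2:** $\liminf\Phi_k\ge\|p\|^2$.

We may assume that $\Phi:=\liminf\Phi_k$ is finite. Pass to a subsequence on which $\Phi_k\to\Phi$. Each of the three nonnegative terms of $\Phi_k$ is bounded there. Since $e_k$, $\beta_k$ and $\beta_k/c_k$ tend to zero, along this subsequence

$$t_k\text{ is bounded},\qquad t_k-y_k\to0,\qquad z_k-Tz_k\to0.$$

Pass to a further subsequence with $t_k\rightharpoonup q$. Lemma 4 gives $q\in VI(C,F)$. By (5) we also have $z_k\rightharpoonup q$, so $Tq=q$ by demiclosedness. Thus $q\in\Omega$. Since $p$ has least norm in $\Omega$ and $t_k-e_k\rightharpoonup q$,

$$\|p\|^2\le\|q\|^2\le\liminf\|t_k-e_k\|^2\le\Phi,$$

where the lower limit is taken along the subsequence.

**Claim 3:** $u_k\to p$.

Let $\delta>0$. Since $\|e_k-p\|\to\|p\|$, Claims 1 and 2 give, for all large $k$,

$$\|u_{k+1}-p\|^2-\delta\le(1-\beta_k)\big(\|u_k-p\|^2-\delta\big).$$

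The products of the factors $1-\beta_k$ tend to zero because $\sum\beta_k=\infty$. Iterating gives $\limsup\|u_k-p\|^2\le\delta$, and $\delta$ was arbitrary. ∎

## 4. Numerical Illustration

The following example is computed exactly and is not used in the proof. It is in the spirit of Suzuki's counterexample for Halpern's iteration [19].

**Example 1.** Let $H=C=\mathbb R^2$ and

$$F(\xi,\eta)=(0,\eta),\qquad T(\xi,\eta)=(2-\xi,\eta).$$

The operator $F$ is linear and monotone, and $T$ is a reflection. Hence (S1)–(S3) hold with $\rho=0$ and $\Omega=\{(1,0)\}$.

Take $u_0=u_1=(\tfrac12,1)$ and $\theta_k=0$. Choose $\beta_k$ and $\alpha_k$ as in Table 1, and choose the other parameters in any admissible way. If $t_k=(\xi,\eta)$, both algorithms give

$$y_k=\big(\xi,(1-\lambda_k)\eta\big),\qquad z_k=\big(\xi,(1-\lambda_k+\lambda_k^2)\eta\big).$$

The second coordinate of $t_k$ therefore never vanishes, so the stopping test $t_k=y_k$ is never met. The first coordinates obey

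$$t_k^{(1)}=(1-\beta_k)u_k^{(1)},\qquad u_{k+1}^{(1)}=(1-\alpha_k)t_k^{(1)}+\alpha_k\big(2-t_k^{(1)}\big).$$

Induction on $m$ gives the last three columns of the table.

**Table 1.** Parameters and first coordinates in Example 1, for $m\ge1$ and $n=m+6$.

| $k$ | $\beta_k$ | $1-\alpha_k$ | $u_k^{(1)}$ | $t_k^{(1)}$ | $u_{k+1}^{(1)}$ |
|---|---|---|---|---|---|
| $2m-1$ | $\frac6n$ | $\frac1{n+6}$ | $\frac12$ | $\frac12-\frac3n$ | $\frac32+\frac2n$ |
| $2m$ | $\frac2{3n+4}$ | $\frac1{n+2}$ | $\frac32+\frac2n$ | $\frac32+\frac1n$ | $\frac12$ |

Here $\beta_k\to0$, $\sum\beta_k=\infty$ and $\alpha_k\in(\tfrac12,1-\rho)$. The ratio $\beta_k/c_k$ is bounded: it tends to $6$ for odd $k$ and to $2/3$ for even $k$. Nevertheless, $u_k$ does not converge.

Thus the theorems of [7] are false if the only condition on the relaxation parameters is $\alpha_k\in(a,1-\rho)$. The example also shows that (S4) cannot be weakened to $\beta_k=O(c_k)$.

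## 5. Discussion about the Proof

1. **No preliminary bound is needed.** The proofs in [6,7] begin by bounding the iterates. Here the term $\|t_k-e_k\|^2$ in $\Phi_k$ supplies boundedness at the only place where it is used.

2. **No sequence lemma or monotone/non-monotone case distinction is needed.** The subsequence in Claim 2 is just one that realizes a lower limit. It replaces the selections made through [8,10], and Claim 3 is the elementary core of [9]. The recent treatment [18] of Halpern's iteration in $\mathbb R^n$ also relies on a separate sequence lemma (Lemma 3.1 there).

3. **The limit is identified by its norm alone.** The usual inner product form of the recursion, including the version with the residual absorbed, requires boundedness and the variational characterization of $P_\Omega(0)$. In [6,7] it also requires transferring weak limits between $u_k$, $u_{k+1}$ and the auxiliary points. Claim 2 uses only $\|p\|\le\|q\|$ and involves neither $u_k$ nor $u_{k+1}$.

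4. **Inertia needs no separate estimates.** It merely moves the anchor from $0$ to $e_k$.

5. **One argument covers both algorithms.** They are distinguished only in checking (5) and the form of $z_k$ in Lemma 3.

6. **Weak cluster points are identified with one fixed test point $w\in C$.** The arguments in [7,13] perturb a test point by vanishing multiples of $Fx_k/\|Fx_k\|^2$ along a constructed subsequence $x_k$ of iterates. They treat zeros of $F$ separately and use pseudomonotonicity outside $C$. Lemma 4 needs none of these steps.
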